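\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\clconv}{cl\,conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{On arbitrarily slow convergence and jamming of the Frank--Wolfe algorithm on non-compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira and Sosa extended the Frank--Wolfe algorithm, and its $O(1/k)$ rate for smooth convex objectives, to non-compact sets. They require the gradient to lie in the interior of the dual asymptotic cone at every feasible point. We show that no rate survives if this condition fails at the solution alone, even when every linear subproblem is solvable. For a squared distance function in $\R^3$, a suitable set and starting point, and an oracle that returns extreme points, the short step and exact line search converge as slowly as any prescribed sequence. For a strictly convex analytic function in $\R^4$, with the condition failing on a segment, such a lower bound holds for \emph{every} choice of step sizes that never increases the objective. We also determine when the two classical step rules converge at all, assuming a Lipschitz gradient, bounded sublevel sets, and a constraint set without lines. Three successive weakenings of the condition suffice for convex, strictly convex, and strongly convex objectives, respectively. Smooth examples in $\R^3$, whose iterates converge to a non-stationary point, show that none of them suffices for the next larger class of objectives.
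\end{abstract}

\section{Introduction}

The \emph{Frank--Wolfe algorithm} \cite{FW,LP} minimizes a differentiable function $f$ over a convex set $C$ by solving one linear problem over $C$ per iteration. If $C$ is compact and $f$ is convex with Lipschitz gradient, its error is $O(1/k)$. This limits how slow the examples in the known lower bounds for compact sets can be \cite{CC,Jaggi,Lan,Halbey}. It also forces the function values to converge to the optimum in the examples of Bolte, Combettes and Pauwels \cite{BCP}, where the iterates do not converge. Convergence to a non-optimal point, called \emph{jamming}, is known for other feasible-direction methods \cite{Wolfe}, and the Frank--Wolfe algorithm is known to fail for nonsmooth objectives \cite{Nesterov}.

Unbounded sets have been treated by adding gradient steps along a subspace \cite{WLM} and by restricting the linear problems to compact subsets \cite{DLU}. Ferreira and Sosa \cite{FS} left the algorithm unchanged and assumed instead that
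\begin{itemize}
\item[{\bf (B)}] $\nabla f(x)\in\inte C_\infty^*$ for all $x\in C$,
\end{itemize}
where $C_\infty^*$ is the dual of the asymptotic cone of $C$. They proved that cluster points are stationary, and that a convergent sequence of iterates satisfies $f(x^k)-f^*=O(1/k)$ for convex $f$ and $\|x^k-x^*\|=O(1/\sqrt k)$ for strongly convex $f$. Chen, Zhao, Tang and Yang \cite{CZTY} use the same condition for multiobjective problems.

Condition {\bf (B)} was introduced to make the linear problems solvable. Our aim is to find out how much of the theory follows from solvability itself. We consider three successively weaker conditions:
\begin{itemize}
\item[{\bf (B1)}] $\ip{\nabla f(x)}{\cdot}$ attains its minimum on $C$ for all $x\in C$, and $\nabla f(x)\in\inte C_\infty^*$ for all $x\in C$ with at most one exception;
\item[{\bf (B2)}] $\ip{\nabla f(x)}{\cdot}$ attains its minimum on $C$ for all $x\in C$;
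\item[{\bf (B3)}] $\ip{\nabla f(x^k)}{\cdot}$ attains its minimum on $C$ at every iterate $x^k$.
\end{itemize}
The main results are two lower bounds, for oracles that return extreme points. Let $\varepsilon_k\to0$ be arbitrary. Theorem~\ref{th:slow1} gives a projection problem in $\R^3$ satisfying {\bf (B1)}, and a starting point, for which the short step and exact line search have $\|x^k-x^*\|\ge\varepsilon_k$ for all large $k$. Theorem~\ref{th:slow2} gives a strictly convex problem in $\R^4$ satisfying {\bf (B2)} for which $f(x^k)-f^*\geq\varepsilon_k$ for all large $k$. The latter holds for all step sizes that never increase $f$, and for almost every feasible starting point near the solution.

We also decide, under each condition, whether all cluster points must be stationary. Assume that $\nabla f$ is Lipschitz continuous, $C$ contains no line, and the sublevel sets of $f$ on $C$ are bounded. The answers are the same for the short step and for exact line search:
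\begin{center}
\begin{tabular}{c|cccc}
 & general $f$ & convex & strictly convex & strongly convex\\ \hline
{\bf (B)} & yes & yes & yes & yes\\
{\bf (B1)} & no & yes & yes & yes\\
{\bf (B2)} & no & no & yes & yes\\
{\bf (B3)} & no & no & no & yes
\end{tabular}
\end{center}
The first row is essentially due to \cite{FS}. The other rows are Theorems~\ref{th:conv} and~\ref{th:jam}. By Theorem~\ref{th:slow1}, none of the six positive entries below the first row admits a rate.

Section~\ref{sec:pre} collects some facts on asymptotic cones. Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:wd} discusses when it is well defined, Section~\ref{sec:conv} proves the positive entries of the table, and Section~\ref{sec:rate} proves the lower bounds. Section~\ref{sec:ex} contains the examples for the negative entries, and Section~\ref{sec:end} some final remarks. Results of \cite{FS} are numbered as in its arXiv version.

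\section{Preliminaries}\label{sec:pre}

In this section we fix notation and prove two auxiliary lemmas. We write $e^i$ for the canonical unit vectors of $\R^n$, $[a,b]$ for the segment joining $a$ and $b$, and $\clconv G$ for the closed convex hull of $G$. Let $C\subset\R^n$ be nonempty, closed and convex. Its \emph{asymptotic cone} is $C_\infty:=\{d: C+d\subset C\}$. Equivalently, $C_\infty$ consists of the limits of sequences $\theta_kp^k$ with $p^k\in C$ and $0\le\theta_k\to0$ \cite[Section~8]{Rock}. Its dual cone is $C_\infty^*:=\{g:\ip gd\ge0 \text{ for all } d\in C_\infty\}$, and $g\in\inte C_\infty^*$ if and only if $\ip gd>0$ for all nonzero $d\in C_\infty$.

For a continuously differentiable $f:\R^n\to\R$, we study the problem
\begin{equation}\label{eq:prob}
\text{Minimize}_{x\in C}\ f(x),
\end{equation}
with optimal value $f^*$. A point $\bar x\in C$ is \emph{stationary} if $\ip{\nabla f(\bar x)}{p-\bar x}\ge0$ for all $p\in C$. We call $f$ \emph{strongly convex} if there is $M>0$ with $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge M\|x-y\|^2$ for all $x,y\in C$.

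The first lemma is standard; compare \cite[Proposition~3.2]{FS}.

\begin{lemma}\label{le:cone}
Let $C\subset\R^n$ be nonempty, closed and convex.
\begin{description}
\item[(i)] If $\ip g\cdot$ is bounded below on $C$, then $g\in C_\infty^*$.
\item[(ii)] Let $g\in\inte C_\infty^*$. Then $\ip gp\to\infty$ as $\|p\|\to\infty$ in $C$. If $g^k\to g$ and $p^k$ minimizes $\ip{g^k}\cdot$ on $C$, then $(p^k)$ is bounded.
\item[(iii)] If $C$ contains no line, there are $c\in\R^n$ and $\beta\in\R$ with $\ip cp\ge\|p\|-\beta$ for all $p\in C$.
\end{description}
\end{lemma}
\begin{proof}
Item (i) follows from the definition of $C_\infty$. If $p^k\in C$ and $\|p^k\|\to\infty$, every cluster point of $p^k/\|p^k\|$ is a unit vector $d\in C_\infty$. A failure of either claim in (ii) would give such a $d$ with $\ip gd\le0$. In (iii), the closed convex cone $C_\infty$ is pointed, so some $c$ satisfies $\ip cd\ge2\|d\|$ on $C_\infty$. If no $\beta$ worked, we would obtain a unit vector $d\in C_\infty$ with $\ip cd\le1$.
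\end{proof}

Most of our sets will be built with the next lemma.

\begin{lemma}\label{le:hull}
Let $G\subset\R^n$ be a closed set containing the ray $\R_+e^2$, such that $p/\|p\|\to e^2$ as $\|p\|\to\infty$ in $G$. Let $C:=\clconv G$. Then $C_\infty=\R_+e^2$, and every extreme point of $C$ belongs to $G$.
\end{lemma}
\begin{proof}
Clearly $e^2\in C_\infty$. If $\ip g{e^2}>0$, then $\ip g\cdot$ is bounded below on $G$, hence on $C$, so $g\in C_\infty^*$. This gives $C_\infty=\R_+e^2$.

Let $p$ be an extreme point of $C$ and let $r>0$. The convex hull of $\Sigma:=\{y\in C:\|y-p\|=r\}$ is compact and does not contain $p$. Hence some affine function $\phi$ is negative at $p$ and positive on $\Sigma$. By convexity of $C$, it is positive at all $y\in C$ with $\|y-p\|\ge r$. As $\phi$ must be negative somewhere on $G$, the distance from $p$ to $G$ is less than $r$. Thus $p\in G$.
\end{proof}

\section{Frank--Wolfe algorithm}\label{sec:alg}

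We now state the algorithm. \emph{From here on, $C$ is nonempty, closed, convex and contains no line, the sets $\{x\in C:f(x)\le\alpha\}$ are bounded, and there is $L>0$ such that}
\begin{itemize}
\item[{\bf (A)}] $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in C$.
\end{itemize}
All the problems constructed below satisfy these assumptions.

\medskip\hrule
\begin{algorithm}\label{alg} {\bf Frank--Wolfe algorithm}
\begin{description}
\item[0.] Take $x^0\in C$ and put $k=0$.
\item[1.] Obtain $p^k\in\argmin_{p\in C}\ip{\nabla f(x^k)}p$ from an oracle, and put $v_k:=\ip{\nabla f(x^k)}{p^k-x^k}$.
\item[2.] If $v_k=0$, stop. Otherwise choose $\lambda_k\in[0,1]$ and put $x^{k+1}:=x^k+\lambda_k(p^k-x^k)$.
\item[3.] Increase $k$ by one and return to step 1.
\end{description}
\end{algorithm}
\hrule\medskip

The \emph{short step}, used in \cite{FS}, and \emph{exact line search} are, respectively,
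\[
\lambda_k=\min\Big\{1,\frac{|v_k|}{L\|p^k-x^k\|^2}\Big\},\qquad
\lambda_k\in\argmin_{\lambda\in[0,1]}f\big(x^k+\lambda(p^k-x^k)\big).
\]
We call them the \emph{classical rules}. The short step satisfies
\begin{equation}\label{eq:dec}
f(x^k)-f(x^{k+1})\ge\frac12\min\Big\{|v_k|,\frac{v_k^2}{L\|p^k-x^k\|^2}\Big\}
\end{equation}
by \cite[Lemma~3.4]{FS}, whose proof needs only {\bf (A)}. Exact line search decreases $f$ at least as much, so it also satisfies \eqref{eq:dec}. A \emph{descent rule} is any choice of step sizes with $f(x^{k+1})\le f(x^k)$ for all $k$. It may use complete knowledge of $f$ and $C$.

\subsection{Well-definedness}\label{sec:wd}

Condition {\bf (B3)} says exactly that step 1 can always be carried out. By Lemma~\ref{le:cone}(ii),
\[
{\bf (B)}\ \Longrightarrow\ {\bf (B1)}\ \Longrightarrow\ {\bf (B2)}\ \Longrightarrow\ {\bf (B3)}.
\]
Since $C$ contains no line, a linear function that attains its minimum on $C$ does so at an extreme point \cite[Section~32]{Rock}. An \emph{extreme-point oracle} is one that always returns such a point. If the algorithm stops, its last iterate is stationary, so we consider only infinite sequences.

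\begin{remark}
For convex $f$, condition {\bf (B)} already implies that $C$ contains no line and that the sublevel sets are bounded. The first claim holds because $\inte C_\infty^*\neq\varnothing$. The second follows from Lemma~\ref{le:cone}(ii) and $f(x)\ge f(x^0)+\ip{\nabla f(x^0)}{x-x^0}$.
\end{remark}

\subsection{Asymptotic convergence analysis}\label{sec:conv}

Without {\bf (B)} the sequence $(p^k)$ may be unbounded, and then \eqref{eq:dec} does not force $v_k\to0$. We begin by describing the only way in which the algorithm can fail on a convex problem.

\begin{lemma}\label{le:fail}
Let $f$ be convex, let {\bf (B3)} hold, and let a classical rule be used. Suppose that $\lim_kf(x^k)>f^*$. Then $(x^k)$ converges to a point $\bar x$, and every cluster point $d$ of $w^k:=(\bar x-x^k)/\|\bar x-x^k\|$ satisfies
\[
d\in C_\infty,\qquad \ip{\nabla f(\bar x)}d\le0,\qquad \bar x-\tau d\in C\ \text{ for some }\tau>0.
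\]
\end{lemma}
\begin{proof}
By convexity, $|v_k|\ge f(x^k)-f^*$, which is bounded away from zero. The left side of \eqref{eq:dec} tends to zero, so $\|p^k-x^k\|\to\infty$. As $(x^k)$ is bounded, the vector $c$ of Lemma~\ref{le:cone}(iii) satisfies $\ip c{p^k}\to\infty$ and, for large $k$,
\[
\ip c{x^{k+1}-x^k}=\lambda_k\ip c{p^k-x^k}\ge\tfrac12\lambda_k\|p^k-x^k\|\ge\lambda_k .
\]
Summing gives $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\sum_k\lambda_k<\infty$. Hence $x^k\to\bar x$ for some $\bar x\in C$. Since $f(x^k)$ decreases strictly, $\lambda_k>0$ and $x^k\ne\bar x$ for all $k$.

For large $k$ we have $\pi_k:=\prod_{i\ge k}(1-\lambda_i)\in(0,1)$. Writing $x^m$ as a convex combination of $x^k,p^k,\dots,p^{m-1}$ and letting $m\to\infty$, we obtain
\begin{equation}\label{eq:split}
\bar x=\pi_kx^k+(1-\pi_k)y^k,\qquad y^k\in\clconv\{p^i:i\ge k\}\subset C.
\end{equation}
Then $\ip c{y^k}\to\infty$, so $\|y^k\|\to\infty$. As $w^k=(y^k-x^k)/\|y^k-x^k\|$, we get $d\in C_\infty$. Convexity and $f(\bar x)<f(x^k)$ give $\ip{\nabla f(x^k)}{w^k}<0$, and so $\ip{\nabla f(\bar x)}d\le0$.

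Finally, $V:=\{w:\bar x+\tau w\in C\text{ and }\bar x-\tau w\in C\text{ for some }\tau>0\}$ is a linear subspace of $\R^n$, because $C$ is convex. In particular, it is closed. By \eqref{eq:split}, $w^k\in V$ for large $k$. Therefore $d\in V$.
\end{proof}

\begin{theorem}\label{th:conv}
Let a classical rule be used. Every cluster point of $(x^k)$ is stationary in each of the following cases:
\begin{description}
\item[(i)] {\bf (B)} holds;
\item[(ii)] {\bf (B1)} holds and $f$ is convex;
\item[(iii)] {\bf (B2)} holds and $f$ is strictly convex;
\item[(iv)] {\bf (B3)} holds and $f$ is strongly convex.
\end{description}
In cases (ii)--(iv), $f(x^k)\to f^*$.
\end{theorem}
\begin{proof}
For the short step, (i) is \cite[Theorem~3.5]{FS}, and the same argument covers both rules. Namely, $(x^k)$ is bounded, so $(p^k)$ is bounded by Lemma~\ref{le:cone}(ii), and \eqref{eq:dec} gives $v_k\to0$. It remains to pass to the limit in $v_k\le\ip{\nabla f(x^k)}{p-x^k}$ for $p\in C$.

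In the other cases it suffices to prove $f(x^k)\to f^*$. Suppose this fails, and take $\bar x$, $d$ and $\tau$ from Lemma~\ref{le:fail}. Under {\bf (B2)}, Lemma~\ref{le:cone}(i) and the monotonicity of $\nabla f$ give
\[
0\le\ip{\nabla f(\bar x-sd)}d\le\ip{\nabla f(\bar x)}d\le0,\qquad 0\le s\le\tau .
\]
Thus $f$ is constant on $[\bar x-\tau d,\bar x]$, and $\nabla f\notin\inte C_\infty^*$ at every point of this segment. This is impossible in cases (ii) and (iii).

In case (iv), Lemma~\ref{le:cone}(i) gives $\ip{\nabla f(x^k)}d\ge0\ge\ip{\nabla f(\bar x)}d$. Hence
\[
M\|\bar x-x^k\|\le\ip{\nabla f(\bar x)-\nabla f(x^k)}{w^k}\le\ip{\nabla f(\bar x)-\nabla f(x^k)}{w^k-d}\le L\|\bar x-x^k\|\,\|w^k-d\|.
\]
So $\|w^k-d\|\ge M/L$ for all $k$, although $d$ is a cluster point of $(w^k)$.
\end{proof}

\subsection{Iteration-complexity analysis}\label{sec:rate}

We turn to rates. The argument of \cite[Theorem~3.7]{FS} shows that, once convergence is known, the inclusion in {\bf (B)} is needed only at the solutions.

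\begin{proposition}\label{pr:rate}
In cases (ii)--(iv) of Theorem~\ref{th:conv}, if $\nabla f(x^*)\in\inte C_\infty^*$ for every solution $x^*$ of \eqref{eq:prob}, then $f(x^k)-f^*=O(1/k)$.
\end{proposition}
\begin{proof}
The sequence $(x^k)$ is bounded and its cluster points are solutions. Hence $\sigma:=\sup_k\|p^k-x^k\|$ is finite by Lemma~\ref{le:cone}(ii). Put $h_k:=f(x^k)-f^*\le|v_k|$. By \eqref{eq:dec}, $h_k-h_{k+1}\ge\Gamma h_k^2$ with $\Gamma:=\frac12\min\{1/h_0,1/(L\sigma^2)\}$. Thus $1/h_{k+1}\ge1/h_k+\Gamma$, and $h_k\le1/(\Gamma k)$.
\end{proof}

The lower bounds rest on the following lemma. It provides finitely many distant points that attract the oracle when $\ip{\nabla f(x)}a\le-\delta$, but toward which only very short descent steps are possible. Their norms grow geometrically while their directions turn slowly. The oracle is therefore led to a very long vector that is almost orthogonal to the gradient.

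\begin{lemma}\label{le:wall}
Let $f$ be strictly convex on $\R^n$, let $S\subset\R^n$ be nonempty and compact, let $a\in\R^n$ satisfy $0\notin[a,e^2]$, and let $\delta,R>0$. There is a finite set $W\subset\{Pb:P\ge R,\ b\in[a,e^2]\}$ with the following properties.
\begin{description}
\item[(i)] $Pa\in W$ for some $P\ge R/\delta$. In particular, $\min_{w\in W}\ip gw\le-R$ whenever $\ip ga\le-\delta$.
\item[(ii)] Let $x\in S$ satisfy $\ip{\nabla f(x)}{e^2}>0$, and let $w\in W$ minimize $\ip{\nabla f(x)}\cdot$ over $W\cup\{0\}$. Then $\ip{\nabla f(x)}a\le0$, and every $y\in[x,w]$ with $f(y)\le f(x)$ satisfies $\|y-x\|\le\delta$.
\end{description}
\end{lemma}
\begin{proof}
By strict convexity and compactness, there is $\eta>0$ such that
\begin{equation}\label{eq:eta}
f(x+\delta e)\ge f(x)+\delta\ip{\nabla f(x)}e+\delta\eta,\qquad x\in S,\quad\|e\|=1.
\end{equation}
Let $\gamma:=\max_{x\in S}\|\nabla f(x)\|$, $r:=\max_{x\in S}\|x\|$, and $\mu:=\min_{b\in[a,e^2]}\|b\|$. Choose an integer $N\ge1$ and a number $P>\max\{R,R/\delta,2r/\mu\}$ so large that
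\begin{equation}\label{eq:NP}
\frac{2\gamma}\mu\Big(\frac{2\|e^2-a\|}N+\frac rP\Big)<\eta .
\end{equation}
Put $b^i:=a+(i/N)(e^2-a)$ and $W:=\{2^iPb^i:i=0,\dots,N\}$. Then (i) holds.

To prove (ii), let $g:=\nabla f(x)$ and $w=2^iPb^i$. Comparison with $0$ gives $\ip g{b^i}\le0$. As $\ip g{e^2}>0$, it follows that $i<N$ and $\ip ga\le0$. Comparison with the next point of $W$ gives
\[
\ip g{b^i}\le2\ip g{b^{i+1}}=2\ip g{b^i}+\frac2N\ip g{e^2-a},
\]
so $\ip g{b^i}\ge-2\gamma\|e^2-a\|/N$. Moreover, $\|w-x\|\ge2^iP\mu/2$. By \eqref{eq:NP}, the unit vector $e:=(w-x)/\|w-x\|$ therefore satisfies $\ip ge>-\eta$. Now \eqref{eq:eta} gives $f(x+\delta e)>f(x)$, and convexity gives $f(x+se)>f(x)$ for all $s\ge\delta$.
\end{proof}

Our first lower bound is the counterpart of Proposition~\ref{pr:rate}: the inclusion in {\bf (B)} now holds everywhere except at the solution.

\begin{theorem}\label{th:slow1}
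Let $f(x):=\frac12\|x+e^3\|^2$ on $\R^3$, let $L\ge1$, and let $0<\varepsilon_k\to0$. There are a closed convex set $C\subset\R^3$ with $C_\infty=\R_+e^2$ and a point $x^0\in C$ such that:
\begin{description}
\item[(i)] the solution of \eqref{eq:prob} is $x^*=0$, and {\bf (B1)} holds with $x^*$ as the exceptional point;
\item[(ii)] with any extreme-point oracle and either classical rule, $x^k\to x^*$, but for all large $k$,
\[
\|x^k-x^*\|\ge\varepsilon_k\qquad\text{and}\qquad f(x^k)-f^*\ge\varepsilon_k^2/2 .
\]
\end{description}
\end{theorem}
\begin{proof}
We first construct points $q^j\to0$ that the algorithm would visit by unit steps. We then use Lemma~\ref{le:wall} to delay it near each of them. Points of $\R^3$ are written $(u,t,z)$.

\emph{Step 1: the points $q^j$.} Let $m:=2L$ and $q(u):=(u,mu^2,mu^2)$. Define
\[
u_0:=\frac1{20m},\qquad u_{j+1}:=-\frac{u_j}{2m(1+2mu_j^2)},\qquad q^j:=q(u_j),\qquad Q:=\{0,q^0,q^1,\dots\}.
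\]
Then $|u_{j+1}|\le|u_j|/4$ and $\|q^j\|\le1/20$. Since $\ip{\nabla f(q^j)}{q(u)}=u_ju+m(1+2mu_j^2)u^2$, we have
\begin{equation}\label{eq:par}
\ip{\nabla f(q^j)}{q(u)-q^{j+1}}=m(1+2mu_j^2)(u-u_{j+1})^2 .
\end{equation}
So $q^{j+1}$ is the only minimizer of $\ip{\nabla f(q^j)}\cdot$ over $Q$. Also,
\[
\|q^j-q^{j+1}\|^2=(u_j-u_{j+1})^2\big(1+2m^2(u_j+u_{j+1})^2\big)<2(u_j-u_{j+1})^2,
\]
and hence \eqref{eq:par} gives $\ip{\nabla f(q^j)}{q^j-q^{j+1}}>L\|q^j-q^{j+1}\|^2$.

\emph{Step 2: separating the gradients.} For $0\le\sigma\le mu_i^2/4$, let
\[
a^i(\sigma):=(-2mu_i,\ 1-mu_i^2,\ mu_i^2-\sigma).
\]
These vectors lie within $1/9$ of $e^2$ and tend to $e^2$, uniformly in $\sigma$, as $i\to\infty$. A direct computation gives
\begin{equation}\label{eq:sep}
\ip{\nabla f(q^j)}{a^i(\sigma)}=m(u_j-u_i)^2-\sigma(1+mu_j^2).
\end{equation}
For $i\ne j$ this is positive, because $|u_j-u_i|\ge3|u_i|/4$ and $1+mu_j^2\le2$. Thus $\ip{\nabla f(q^j)}\cdot$ is positive on the compact set
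\[
A_j:=\{e^2\}\cup\{a^i(\sigma):i\ne j,\ 0\le\sigma\le mu_i^2/4\}.
\]
The set $Q\setminus\{q^{j+1}\}$ is compact as well. By continuity, there is a closed ball $B_j$ with center $q^j$ and radius $r_j\in(0,\|q^j\|/2]$ such that, for all $x\in B_j$:
\begin{itemize}
\item[(a)] $q^{j+1}$ is the only minimizer of $\ip{\nabla f(x)}\cdot$ over $Q$;
\item[(b)] $\ip{\nabla f(x)}{x-q^{j+1}}>L\|x-q^{j+1}\|^2$;
\item[(c)] $\ip{\nabla f(x)}\cdot$ is positive on $A_j$.
\end{itemize}

\emph{Step 3: the set $C$.} Choose positive integers $N_0<N_1<\cdots$ with $\varepsilon_k\le\|q^{j+1}\|/2$ for all $k>N_j$. Put
\[
\sigma_j:=\min\{r_j/5,\ mu_j^2/4\},\qquad a^j:=a^j(\sigma_j),\qquad\delta_j:=\frac{\sigma_j}{2N_j+1}.
\]
Let $W_j$ be given by Lemma~\ref{le:wall}, with $S$ the closed unit ball, $a=a^j$, $\delta=\delta_j$ and $R=j+9$. Define
\[
G:=Q\cup\R_+e^2\cup\bigcup_{j\ge0}W_j,\qquad C:=\clconv G,\qquad x^0:=q^0 .
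\]
Lemma~\ref{le:hull} applies to $G$. The convex inequalities $0\le z\le t$ and $\sqrt{1+u^2}-1\le t$ hold on $G$, hence on $C$. So $\ip{\nabla f(x)}{e^2}=t>0$ on $C\setminus\{0\}$. At the origin the gradient is $e^3$, and $\ip{e^3}\cdot$ attains its minimum on $C$ at $0$. This proves (i), and $x^k\to0$ follows from Theorem~\ref{th:conv}.

\emph{Step 4: the delay.} Fix $j$ and let $\phi(x):=\ip{\nabla f(x)}{a^j}$. This function is affine with gradient $a^j$, and $-2\sigma_j\le\phi(q^j)\le-\sigma_j$ by \eqref{eq:sep}.

Suppose that $x^k\in B_j$. Since $p^k\in G$ and $\ip{\nabla f(x^k)}{p^k}\le0$, properties (a) and (c) leave two possibilities. The first is $p^k=q^{j+1}$, in which case (b) and $L\ge1$ give $x^{k+1}=q^{j+1}$ for both rules. The second is $p^k\in W_j$, which we call a \emph{delay step}. For a delay step, with $\ell_k:=\|x^{k+1}-x^k\|$, we have
\begin{equation}\label{eq:delay}
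\phi(x^k)\le0,\qquad\ell_k\le\delta_j,\qquad\ell_k/2\le\phi(x^{k+1})-\phi(x^k)\le2\ell_k .
\end{equation}
The first two claims are Lemma~\ref{le:wall}(ii). For the third, write $p^k=Pb$ with $P\ge9$ and $b\in[a^j,e^2]$. The vector $h:=(p^k-x^k)/P$ lies within $2/9$ of $e^2$. Hence $\ip h{a^j}\ge52/81\ge\|h\|/2$, while $\|a^j\|\le2$.

Now let $x^\kappa=q^j$, and suppose that the steps $\kappa,\dots,k$ are delay steps taken from points of $B_j$. By \eqref{eq:delay},
\[
\|x^{k+1}-q^j\|\le2\big(\phi(x^k)-\phi(q^j)\big)+\ell_k\le4\sigma_j+\delta_j\le r_j .
\]
So the iterates stay in $B_j$ until they jump to $q^{j+1}$. After at most $N_j$ delay steps we still have $\phi\le-\sigma_j+2N_j\delta_j=-\delta_j$. By Lemma~\ref{le:wall}(i), the linear function of step 1 is then at most $-9$ at some point of $W_j$, whereas it is at least $-2$ at $q^{j+1}$. Hence the next step is again a delay step, and the jump cannot occur within $N_j$ steps.

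It follows that $x^k\in B_0\cup\dots\cup B_j$ for all $k\le N_j$. For $N_{j-1}<k\le N_j$ this gives $\|x^k\|\ge\|q^j\|/2\ge\varepsilon_k$. Finally, $f(x)-f^*=z+\|x\|^2/2\ge\|x\|^2/2$ on $C$.
\end{proof}

The preceding proof uses the unit steps taken by the classical rules. The next theorem shows that no other descent rule can guarantee a rate under {\bf (B2)}. Its objective function is
\begin{equation}\label{eq:f4}
f(u,t,z,s):=z+\tfrac12(u^2+z^2+s^2)+\Phi(t),\qquad\Phi(t):=(1+t^4)^{1/4}-1 .
\end{equation}
Since $\Phi''(t)=3t^2(1+t^4)^{-7/4}$, this function is analytic, strictly convex, and satisfies {\bf (A)} on $\R^4$ with $L=3/2$. Also, $0<\Phi'(t)\le t^3$ for $t>0$.

\begin{theorem}\label{th:slow2}
Let $f$ be given by \eqref{eq:f4} and let $0<\varepsilon_k\to0$. There is a closed convex set $C\subset\R^4$ with nonempty interior and $C_\infty=\R_+e^2$ such that:
\begin{description}
\item[(i)] the solution of \eqref{eq:prob} is $0$, condition {\bf (B2)} holds, and $\nabla f(x)\in\inte C_\infty^*$ for all $x\in C\setminus[-e^4,e^4]$;
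\item[(ii)] for every $x^0\in C$ with $f(x^0)-f^*\le1/20$ and nonzero first coordinate, every extreme-point oracle, and every descent rule,
\[
f(x^k)-f^*\ge\varepsilon_k\qquad\text{for all large }k.
\]
\end{description}
\end{theorem}
\begin{proof}
The idea is that steps toward $\pm e^4$ shrink $u$ and $t$ in the same proportion, and so make $\Phi'(t)$ much smaller than $|u|$. We place the sets of Lemma~\ref{le:wall} so that they take over whenever this happens.

\emph{Step 1: the set $C$.} Let $\rho_0:=1/200$ and $\rho_j:=\rho_{j-1}^3$. Choose positive integers $N_1<N_2<\cdots$ with $\varepsilon_k\le\rho_{j+1}^2/2$ for all $k>N_j$. For $j\ge1$, put
\[
\delta_j:=\frac{\rho_j^2}{6N_j},\qquad a^{j,\pm}:=(\mp\rho_{j-1},\ 1,\ \rho_{j-1}\rho_j,\ 0).
\]
The sequence $(\delta_j)$ is decreasing, and
\begin{equation}\label{eq:a4}
\ip{\nabla f(x)}{a^{j,\pm}}=\Phi'(t)+\rho_{j-1}\big(\rho_j(1+z)\mp u\big).
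\end{equation}
The set $S:=\{x:t\ge0,\ z\ge0,\ f(x)\le1/20\}$ is compact, and $t\le1$, $z\le1$, $|s|<1/3$ on $S$. Let $W_j^\pm$ be given by Lemma~\ref{le:wall} for this $S$, with $a=a^{j,\pm}$, $\delta=\delta_j$ and $R=j$. Define
\[
G:=\{e^4,-e^4\}\cup\R_+e^2\cup\bigcup_{j\ge1}(W_j^+\cup W_j^-),\qquad C:=\clconv G .
\]
Lemma~\ref{le:hull} applies to $G$. The set $C$ contains $0$, $e^2$, $e^4$ and positive multiples of $a^{1,+}$ and $a^{1,-}$, so it has nonempty interior. On $C$ we have $|u|\le t$, $0\le z\le t$ and $|s|\le1$. Hence $f^*=f(0)=0$. If $t>0$, then $\nabla f(x)\in\inte C_\infty^*$. If $t=0$, then $x=se^4$, and $\ip{\nabla f(x)}\cdot$ attains its minimum $-|s|$ at $e^4$ or $-e^4$. This proves (i).

\emph{Step 2: two types of steps.} Write $x^k=(u_k,t_k,z_k,s_k)$. We assume $u_0>0$; the other case is the same with the signs exchanged. Since the rule is a descent rule, all iterates lie in $S$.

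Suppose that $u_k>0$, so that $t_k>0$. By \eqref{eq:a4}, the function $\ip{\nabla f(x^k)}\cdot$ is positive at $e^2$ and on every $W_i^-$. The origin is not an extreme point of $C$. Thus only two types of steps can occur.
\begin{description}
\item[Type 1:] $p^k=\pm e^4$. Then $u_k$ and $t_k$ are both multiplied by $1-\lambda_k$. Moreover $\lambda_k<1/2$, since otherwise $|s_{k+1}|\ge\lambda_k-(1-\lambda_k)|s_k|>1/3$.
\item[Type 2:] $p^k\in W_i^+$ for some $i$. Then Lemma~\ref{le:wall}(ii) and \eqref{eq:a4} give $u_k\ge\rho_i$ and $\|x^{k+1}-x^k\|\le\delta_i\le\rho_i/2$.
\end{description}
In both cases the first coordinate of $p^k$ is nonpositive. By induction,
\begin{equation}\label{eq:half}
0<u_k/2\le u_{k+1}\le u_k,\qquad k=0,1,\dots.
\end{equation}

\emph{Step 3: each scale takes a long time.} Fix $j\ge1$ with $\rho_{j-1}\le u_0$. We claim that $u_k\ge\rho_j$ for all $k\le N_j$. Suppose not. Let $\kappa$ be the first index with $u_\kappa<\rho_{j-1}$, and let $\kappa'\le N_j$ be the first with $u_{\kappa'}<\rho_j$. By \eqref{eq:half}, $t_\kappa/u_\kappa\le2/\rho_{j-1}$, and $u_k\ge\rho_j/2$ for $k\le\kappa'$.

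Consider the steps between the indices $\kappa$ and $\kappa'$. A step of type 1 leaves $t/u$ unchanged. A step of type 2 has $i\ge j$, hence length at most $\delta_j$. It changes $t/u$ by at most $\delta_j(2/\rho_j+4/\rho_j^2)\le1/N_j$. Therefore
\[
t_k/u_k\le2/\rho_{j-1}+1\le3/\rho_{j-1},\qquad\kappa\le k\le\kappa' .
\]
If $3\rho_j\le u_k<8\rho_j$, then $\kappa\le k<\kappa'$, and so $t_k\le24\rho_{j-1}^2$. By \eqref{eq:a4},
\[
\ip{\nabla f(x^k)}{a^{j,+}}\le24^3\rho_{j-1}^6-\rho_{j-1}^4\le-\rho_{j-1}^4/2\le-\delta_j .
\]
Lemma~\ref{le:wall}(i) now gives $\ip{\nabla f(x^k)}{p^k}\le-1<-|s_k|$. Hence every step taken with $3\rho_j\le u_k<8\rho_j$ is of type 2.

By \eqref{eq:half}, the first iterate with $u_k<8\rho_j$ has $u_k\ge4\rho_j$. From there, $N_j$ steps of type 2 reduce $u$ by at most $N_j\delta_j\le\rho_j$. So $u_k\ge3\rho_j$ for all $k\le\kappa'$, which contradicts the choice of $\kappa'$ and proves the claim.

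Consequently, for all large $j$ and $N_{j-1}<k\le N_j$, we have $f(x^k)-f^*\ge u_k^2/2\ge\rho_j^2/2\ge\varepsilon_k$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section we prove the negative entries of the table. We give one convex function and, for each classical rule, a set on which the algorithm jams. We then modify the function away from the iterates.

Let $\omega:[0,\infty)\to[0,1]$ be a $C^\infty$ function with $0\le\omega'\le2$, $\omega(r)=r$ near $0$, and $\omega(r)=1$ for $r\ge1$. Define
\[
f_1(u,t,z):=\tfrac12(u^2+z^2)+t+\int_0^R\omega(r)\,dr,\qquad R:=\sqrt{u^2+t^2}.
\]
As a function of $(u,t)$, the integral has a Hessian with eigenvalues $\omega'(R)\in[0,2]$ and $\omega(R)/R\in(0,2]$. Thus $f_1$ is convex and $C^\infty$, with $\|\nabla^2f_1\|\le3$. Moreover, $\partial_tf_1=1+\omega(R)t/R\ge0$, and both $\partial_tf_1$ and $\partial_t^2f_1$ are positive when $u\ne0$. On the set
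\[
U:=\{(u,t,z):0<u\le1/2,\ -2\le t\le-1,\ 1/2\le z\le1\}
\]
we have $\nabla f_1=(a,b,z)$, where
\begin{equation}\label{eq:ab}
a=u+\frac uR\in[u,2u],\qquad b=\frac{u^2}{R(R+|t|)}\in\Big[\frac{u^2}9,\frac{u^2}2\Big].
\end{equation}
Both examples will have the following two properties.
\begin{description}
\item[(P1)] $C_\infty=\R_+e^2$, and the minimum of $z$ on $C$ is attained and equals $0$.
\item[(P2)] Each linear subproblem has a unique solution, the iterates lie in $U$, and they converge to a point $\bar x=(0,\bar t,\bar z)$. For some $\rho>0$, $\|x^k-\bar x\|^2\le2\rho u_k$ for all $k$.
\end{description}

\begin{example}[Short step with $L=4$]\label{ex:short}
Let
\[
C:=\{(u,t,z):|u|\le1,\ t\ge-3,\ 0\le z\le2,\ u^4\le z(t+3)^3\}.
\]
This set is convex because $z^{1/4}(t+3)^{3/4}$ is concave, and it satisfies (P1).

Let $x=(u,t,z)\in U\cap C$ and $T:=(3z/b)^{1/4}$. By \eqref{eq:ab}, $\sqrt3/u\le T^2\le\sqrt{27}/u$. For $(u',t',z')\in C$, the arithmetic--geometric mean inequality gives
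\[
au'+b(t'+3)+zz'\ge au'+4\Big(\frac{b(t'+3)}3\Big)^{3/4}(zz')^{1/4}\ge au'+4zT^{-3}|u'| .
\]
For small $u$ we have $4zT^{-3}<a$, so the right side is smallest exactly when $u'=-1$. The equality cases then show that the unique solution of the linear subproblem is $p=(-1,T-3,T^{-3})$. As $u\to0$, uniformly on $U$,
\[
\ip{\nabla f_1(x)}{x-p}=z^2+O(u),\qquad\|p-x\|^2=T^2\big(1+O(\sqrt u)\big).
\]
Hence there is $\bar u>0$ such that the short step satisfies $u/100\le\lambda\le u/4$ whenever $u\le\bar u$. For $x^k\in U$ with $u_k\le\bar u$, after reducing $\bar u$ if necessary, this gives
\[
u_k/2\le u_{k+1}\le0.99\,u_k,\qquad0\le t_{k+1}-t_k\le\sqrt{u_k},\qquad0\le z_k-z_{k+1}\le\sqrt{u_k}.
\]
Take $x^0:=(u_0,-2,1)$ with $0<u_0\le\min\{\bar u,400^{-2}\}$. Since $\sum_{i\ge0}0.99^{i/2}\le200$, induction shows that all iterates lie in $U$. They converge to a point $\bar x$ with first coordinate $0$, and $\|x^k-\bar x\|\le401\sqrt{u_k}$. Thus (P2) holds.
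\end{example}

\begin{example}[Exact line search]\label{ex:exact}
Here we choose the iterates first and the set afterwards. Let $\sigma_0:=10^{-4}$, $\sigma_{k+1}:=\sigma_k^3$, $u_k:=\sigma_k^2$ and $t_k:=-1-\sigma_k$. Let $a_k$ and $b_k$ be the values in \eqref{eq:ab} at $(u_k,t_k)$. Put $z_0:=1/2$, and define $z_{k+1}>z_k$ by
\begin{equation}\label{eq:z}
z_{k+1}(z_{k+1}-z_k)=a_{k+1}(u_k-u_{k+1})-b_{k+1}(\sigma_k-\sigma_{k+1}).
\end{equation}
By \eqref{eq:ab}, the right side lies in $(0,2u_k^4]$, so $0<z_{k+1}-z_k\le4u_k^4$. The points $x^k:=(u_k,t_k,z_k)$ therefore lie in $U$ and converge to a point $\bar x=(0,-1,\bar z)$, with $\|x^k-\bar x\|^2\le2u_k$.

Let $g^k:=\nabla f_1(x^k)$ and $d^k:=x^{k+1}-x^k$. Equation \eqref{eq:z} says that $\ip{g^{k+1}}{d^k}=0$. From \eqref{eq:ab} we also get
\begin{align*}
\ip{g^k}{d^k}&\le-u_k(u_k-u_k^3)+u_k^2\sigma_k/2+4u_k^4\le-u_k^2/2,\\
\ip{g^j}{d^k}&\ge-2u_ju_k+u_j^2\sigma_k/18\ge0&&(j<k),\\
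\ip{g^j}{d^k}&\ge-2u_ju_k\ge-2u_k^4&&(j>k),
\end{align*}
where the second line uses $\sigma_k\le\sigma_ju_j$. Define $p^k:=x^k+4d^k/u_k^2$. As $1/5\le\ip{g^j}{x^k}\le3/2$ for all $j$ and $k$, we have
\begin{equation}\label{eq:signs}
\ip{g^k}{p^k}<0,\qquad\ip{g^j}{p^k}>0\quad(j\ne k).
\end{equation}
Let $G:=\R_+e^2\cup\{x^0,p^0,p^1,\dots\}$ and $C:=\clconv G$. Since $\|p^k\|\to\infty$ and $p^k/\|p^k\|\to e^2$, Lemma~\ref{le:hull} gives (P1).

By \eqref{eq:signs}, $\ip{g^k}\cdot$ is negative at $p^k$ and nonnegative on the rest of $G$, so $p^k$ minimizes it on $C$. Any minimizer $p$ is a limit of points $(1-\theta_i)p^k+\theta_iy^i$ with $\theta_i\in[0,1]$, $y^i\in C$ and $\ip{g^k}{y^i}\ge0$. This forces $\theta_i\to0$, so $p-p^k\in C_\infty$. As $b_k>0$, we get $p=p^k$.

Finally, $x^{k+1}\in[x^k,p^k]$. Since $f_1-u^2/2$ is convex and $\ip{g^{k+1}}{d^k}=0$,
\begin{equation}\label{eq:line}
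f_1(x^{k+1}+rd^k)\ge f_1(x^{k+1})+r^2u_k^2/4,\qquad r\in\R .
\end{equation}
Hence exact line search from $x^0$ generates the sequence $(x^k)$, and (P2) holds.
\end{example}

\begin{theorem}\label{th:jam}
For each classical rule there are a closed convex set $C\subset\R^3$ with $C_\infty=\R_+e^2$, a point $x^0\in C$, and $C^\infty$ functions $f_1,f_2,f_3$ that satisfy {\bf (A)} with $L=4$ and have bounded sublevel sets on $C$, such that:
\begin{description}
\item[(i)] $f_1$ is convex and satisfies {\bf (B2)};
\item[(ii)] $f_2$ is strictly convex and satisfies {\bf (B3)};
\item[(iii)] $f_3$ satisfies {\bf (B1)};
\item[(iv)] Algorithm~\ref{alg} generates the same sequence for all three functions. At each iterate the gradient lies in $\inte C_\infty^*$ and the linear subproblem has a unique solution, yet the sequence converges to a non-stationary point.
\end{description}
\end{theorem}
\begin{proof}
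Take $C$ and $x^0$ from Example~\ref{ex:short} or Example~\ref{ex:exact}. Since $f_1\ge t$, its sublevel sets on $C$ are bounded by (P1) and Lemma~\ref{le:cone}(ii). At each $x\in C$, either $\partial_tf_1>0$, or $u=0$ and $\nabla f_1(x)=(0,0,z)$ with $z\ge0$. By (P1), the linear subproblem is solvable in both cases, which proves (i). The limit $\bar x$ is not stationary, because $\nabla f_1(\bar x)=(0,0,\bar z)$ with $\bar z\ge1/2$.

Let $K$ be the closed ball with center $c:=\bar x+\rho e^1$ and radius $\rho$. By (P2) it contains all the iterates, and it meets the plane $u=0$ only at $\bar x$. Put $\theta(r):=\exp(-1/(r-\rho))$ for $r>\rho$, and $\theta(r):=0$ otherwise. Define
\[
f_2(x):=f_1(x)+\eta\int_0^{\|x-c\|}\theta(r)\,dr,\qquad f_3(x):=f_1(x)+\eta\arctan(t-\bar t)\,\theta(\|x-c\|).
\]
The added terms are $C^\infty$, are bounded below, and have bounded Hessians. For small $\eta\in(0,1]$, both functions therefore satisfy {\bf (A)} with $L=4$ and have bounded sublevel sets on $C$. On $K$, their values and gradients agree with those of $f_1$.

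The function $f_2$ is convex, and its Hessian is positive definite outside $K$. A nondegenerate segment on which $f_2$ is affine must thus lie in $K$. It must be parallel to $e^2$ because of the term $(u^2+z^2)/2$, and it must lie in the plane $u=0$ because $\partial_t^2f_1>0$ elsewhere. No such segment exists, so $f_2$ is strictly convex.

The second coordinate of $c$ is $\bar t$, and $\theta'\ge0$. Hence
\[
\partial_tf_3(x)\ge\partial_tf_1(x)+\frac{\eta\,\theta(\|x-c\|)}{1+(t-\bar t)^2}.
\]
The right side is positive unless $u=0$ and $x\in K$, that is, unless $x=\bar x$. At $\bar x$ the linear subproblem is the same as for $f_1$. This proves (iii).

It remains to show that $f_2$ and $f_3$ generate the same sequence as $f_1$, which completes both (ii) and (iv). For the short step this is clear, since the gradients at the iterates agree. For exact line search with $f_2$, it follows from \eqref{eq:line}, because $f_2\ge f_1$ with equality at $x^{k+1}$.

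For exact line search with $f_3$, let $y=x^{k+1}+rd^k\in[x^k,p^k]$ with $r\neq0$. We show that $f_3(y)>f_3(x^{k+1})$. If $r<0$, then $y\in K$. If $r\ge1$, then the second coordinate of $y$ is at least $\bar t$. In both cases $f_3(y)\ge f_1(y)$, and \eqref{eq:line} applies. If $0<r<1$, then the second coordinate of $y$ is within $\sigma_0$ of $\bar t$, and $\|y-c\|-\rho\le r\|d^k\|\le2r\sigma_k$. Since $\exp(-1/\xi)\le24\xi^4$ for $\xi>0$, inequality \eqref{eq:line} gives
\[
f_3(y)-f_3(x^{k+1})\ge r^2u_k^2/4-384\,\sigma_0r^4u_k^2>0 .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:end}

The condition of Ferreira and Sosa does more than make the Frank--Wolfe algorithm well defined. Its failure at a single point can invalidate their stationarity theorem for nonconvex objectives, and can destroy every rate for a squared distance function. For strongly convex objectives, under the assumptions of Section~\ref{sec:alg}, the classical rules converge whenever they are defined. The condition at the solution alone then gives the rate $O(1/k)$, while the condition at all other points gives no rate.

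The lower bounds use extreme-point oracles and sets that depend on the prescribed sequence. They do not cover step sizes that may increase the objective, or variants such as away steps. We do not know whether Theorem~\ref{th:slow2} holds with a strongly convex objective.

\end{document}
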